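# A short proof of a corrected Hart–Vieu theorem on bandwidth choice for dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart and Vieu (1990) stated that leave-out cross-validation gives almost surely asymptotically optimal bandwidths for kernel density estimation from data that are α-mixing at a high polynomial rate. This paper gives a short, self-contained proof, based on one elementary martingale inequality, for their whole range of kernels, bandwidths, leave-out sequences and mixing rates. Two conditions are added, and counterexamples show that the statement is false if either is omitted. The first excludes near ties at the lags that are not left out, and is void when the number left out tends to infinity. The second holds whenever the leading bias term does not vanish, which the original proof takes for granted.

*Key words and phrases.* Kernel density estimate, cross-validation, α-mixing, martingale inequality.

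## 1. Introduction

Suppose that the real random variables $X_1,X_2,\dots$ all have density $f$. The kernel estimate of $f$ with bandwidth $h$ is

$$\hat f(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)=h^{-1}K(u/h),$$

and its loss, for a weight function $w$, is $\mathrm{ISE}(h)=\int(\hat f-f)^2w$. Hart and Vieu (1990) proposed to choose $h$ by minimizing

$$CV(h)=\int\hat f^2w-\frac2N\sum_{|i-j|>l_n}w(X_i)K_h(X_i-X_j).$$

Here $l_n\ge0$ is an integer, $i$ and $j$ range over $\{1,\dots,n\}$, and $N$ is the number of terms in the sum. For $l_n=0$ this is the criterion of Rudemo (1982) and Bowman (1984), whose optimality for independent data is due to Hall (1983) and Stone (1984).

Hart and Vieu's Theorem 1 asserts that, under α-mixing, the loss at the selected bandwidth is almost surely equivalent to the smallest loss. Their proof expands high moments of a double sum, classifies the resulting index patterns, and decouples each pattern by Fourier inversion. It also uses results of Marron (1987) and Roussas (1988), and a separate theorem on the ISE under dependence, later published in Vieu (1991).

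The proof given here needs none of these. A martingale inequality for single sums, applied twice, bounds the double sum. The required lower bound for the ISE comes from the observation that a sum of $\varepsilon/h$ kernels vanishes outside a set of measure $O(\varepsilon)$.

The theorem cannot be proved exactly as printed, because in that form it is false. Section 2 states it with two further conditions, one on near ties and one that holds when the leading bias term is nonzero. Section 3 gives examples showing that neither can be deleted. The whole proof of the theorem is in Sections 4.1–4.5.

Several ingredients are borrowed. The reduction in Section 4.1 follows Stone (1984) and Marron (1987), and the separation of near and distant pairs follows Hart and Vieu. Inequality (4.3) is a lagged form of the inequality of Freedman (1975), in the version of Beygelzimer et al. (2011). Degenerate double sums are treated as martingales by Hall (1984) and Houdré and Reynaud-Bouret (2003). The closest method is the extension of this approach to uniformly ergodic Markov chains by Duchemin, De Castro and Lacour (2020). The use of a finite partition to exploit α-mixing goes back at least to Bradley (1983).

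Later work on bandwidth choice under dependence includes Hall, Lahiri and Truong (1995), for functions of Gaussian processes, and Kim (1997) and Kim and Cox (1997), whose texts I have not been able to consult. Lerasle (2011) obtains sharp oracle inequalities for projection estimates under β- and τ-mixing. The V-statistic inequality of Shen, Han and Witten (2020) assumes geometric α-mixing, and here it would give the order $1/(nh)$ where a smaller order is needed.

## 2. Optimality under strong mixing

### 2.1. The dependence condition

Let $\mathcal F_j=\sigma(X_1,\dots,X_j)$, with $\mathcal F_j$ trivial for $j\le0$. The mixing coefficients are

$$\alpha(k)=\sup\{|P(E\cap E')-P(E)P(E')|:\ j\ge1,\ E\in\mathcal F_j,\ E'\in\sigma(X_i,\ i\ge j+k)\}.$$

They are nonincreasing in $k$. Stationarity is not assumed.

### 2.2. The theorem

The following conditions, with their labels, are those of Hart and Vieu.

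- **(K.1)–(K.4)** $K$ is bounded, Lipschitz, compactly supported and symmetric.
- **(K.5)** $\int K=1$, $\int x^kK(x)\,dx=0$ for $1\le k<\nu$, and $\int x^\nu K(x)\,dx>0$.
- **(H.1)** $\hat h$ minimizes $CV$ over $H_n=[An^{-a},Bn^{-b}]$, where $A,B>0$ and $0<b\le1/(2\nu+1)\le a<2/(1+4\nu)$.
- **(W.1)** $0\le w\le1$, and $w$ has compact support $S$.
- **(L.1)** $l_n\le n^{\tau_1}$ for large $n$, where $\tau_1>0$ and $V=2-a(1+4\nu)-2\tau_1>0$.
- **(L.2)** $\alpha(n^{\tau_1})=o(n^{-\tau_2})$, where $\tau_2=U+V+(2a+4\nu a)(2+U/V)$ and $U=1+2a+2\nu a-b$.
- **(F.1), (F.3)** $f$ has $\nu$ continuous derivatives and is bounded.

They also assume that $K$ has an integrable Fourier transform (K.6), that $f$ vanishes at infinity (F.2), and that each pair $(X_j,X_{j+1})$ has a density (F.4). These three conditions are not needed here. The two new conditions are as follows.

- **(N.1)** For every integer $k>\liminf l_n$,
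$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ n^{-1}\sum_{j=1}^nP(|X_j-X_{j+k}|\le\delta)=0.$$
- **(N.2)** Either $\int(f^{(\nu)})^2w>0$, or $\alpha(k)=O(k^{-40/b})$.

**THEOREM 1.** *Suppose that* (K.1)–(K.5), (H.1), (W.1), (L.1), (L.2), (F.1), (F.3), (N.1) *and* (N.2) *hold. Then, with $0/0$ read as $1$,*

$$\mathrm{ISE}(\hat h)\Big/\inf_{h\in H_n}\mathrm{ISE}(h)\to1\quad a.s.$$

**REMARK 2.1 (Ties).** Condition (N.1) is void if $l_n\to\infty$. For a stationary sequence it says only that $P(X_1=X_{1+k})=0$ for the lags concerned. It therefore follows in that case from (F.4), if (F.4) is required at every lag instead of lag one only.

**REMARK 2.2 (The exponents).** By (K.4) and (K.5), $\nu\ge2$. Condition (H.1) gives $V+2\tau_1\le1/(2\nu+1)$, $U\ge2$ and $2a+4\nu a\ge2$. Hence $\tau_2\ge4/V\ge20$ and $\tau_2/\tau_1\ge40(2\nu+1)$, so that (L.2) implies

$$\alpha(k)=O\big(k^{-40(2\nu+1)}\big).\tag{2.1}$$

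The proof uses (L.1) and (L.2) only through (2.1) and the bound $l_n\le\sqrt n$. For $\nu=2$ the exponent in (2.1) is 200, compared with 922 in Hart and Vieu's Remark 2.1.

**REMARK 2.3 (Bias).** The first alternative in (N.2) says that the integrated squared bias has exact order $h^{2\nu}$. Hart and Vieu use this to obtain their inequality (4.2), although they do not list it as a hypothesis. The second alternative holds for every $b$ under geometric mixing. By (2.1), it is automatic when $b=1/(2\nu+1)$.

## 3. Two counterexamples

Each example satisfies all the printed hypotheses of Hart and Vieu and one of the two new conditions. In each, the ratio in Theorem 1 is not even bounded in probability, as is verified in Section 4.6.

Take $\nu=2$, $A=B=1$, $\tau_1=1/20$ and $K(u)=\frac32(1-|u|)_+^2$. Then $K(0)=3/2$ and $\int K^2=9/10$. Since $K'$ has bounded variation, the Fourier transform satisfies $|\hat K(t)|\le C/(1+t^2)$.

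**EXAMPLE 1 (Condition (N.1) cannot be deleted).** Let $f$ be standard normal, $w=1_{[0,1]}$, $a=0.21$ and $b=0.2$. Let $l_n$ equal any constant $l$, and put $d=l+2$. Take independent variables $Y_i$ with density $f$ and, independently, fair coin tosses $\epsilon_i\in\{0,1\}$. Set

$$X_i=Y_{i+d\epsilon_i}.$$

This sequence is stationary and $d$-dependent. Neighbouring terms are independent, so (F.4) holds. However, $X_i=X_{i+d}$ with probability $1/4$.

That ties disturb cross-validation is well known; see Żychaluk and Patil (2008). The step that fails in Hart and Vieu is in the proof of their Lemma 1, where $n^{-1}\sum_iK_h(X_i-X_{i-k})$ is bounded as though it were a kernel estimate evaluated at a single point.

**EXAMPLE 2 (Condition (N.2) cannot be deleted).** Let $l_n=1$, $a=1/5$ and $b=10^{-5}$, so that $\tau_2/\tau_1<1006$. For $k\ge k_0$, with $k_0$ large, put

$$n_k=2^{2^k},\qquad h_k=n_k^{-b},\qquad p_k=n_k^{-1}h_k^{-9},\qquad I_k=[1/k-p_k,\,1/k].$$

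Let $w$ be the indicator of $[1,2]\cup\bigcup_kI_k$. Fix a smooth nonzero $\chi\ge0$ supported in $[1/2,1]$, and let $f$ be a compactly supported $C^2$ density with

$$f(x)=\tfrac1{10}-\sum_kh_k^3\,\chi\big((x-1/k)/h_k\big),\qquad -1\le x\le5.$$

Take independent $Y_i$ with density $f$. Cut $(n_{k-1},n_k]$ into consecutive blocks of $\lceil h_k^{-10}\rceil$ indices, the last possibly shorter. Mark each block independently with probability $p_k/(1+p_k)$. If $n_{k-1}<i\le n_k$ and $Y_i\in I_k\cup[4,5]$, draw $X_i$ afresh, uniformly from $I_k$ if the block of $i$ is marked and uniformly from $[4,5]$ if it is not. In all other cases set $X_i=Y_i$.

Each $X_i$ has density $f$. Given the marks, the $X_i$ are independent and have densities, which are uniformly bounded outside the marked blocks. Since $p_k\to0$, both (F.4) and (N.1) hold. A past and a future at distance $d$ share at most one block, which has length greater than $d$, and they are independent given that this block is unmarked. Hence

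$$\alpha(d)\le3\sup\{p_k:h_k^{-10}>d\}=O(d^{-9999}),$$

and (L.2) holds.

## 4. Proofs

### 4.1. Proof of Theorem 1

Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and the symbols $O$ and $o$ are uniform in $h$. Let $K$ vanish outside $[-R,R]$.

If $\int fw=0$, then $CV=\mathrm{ISE}$ almost surely and there is nothing to prove. Assume therefore that $\int fw>0$, and put

$$f_h=K_h*f,\qquad\beta_h=f_h-f,\qquad r(h)=\int\beta_h^2w+\frac1{nh}.$$

Let $\gamma=1/(2\nu+1)$ if $\int(f^{(\nu)})^2w>0$, and let $\gamma=b$ otherwise. In the first case Taylor's formula gives $\beta_h=ch^\nu f^{(\nu)}+o(h^\nu)$ uniformly on $S$, so $nr(h)\ge c(nh^{2\nu}+1/h)\ge cn^\gamma$. In the second case $nr(h)\ge1/h\ge cn^\gamma$. In both cases $\alpha(k)=O(k^{-40/\gamma})$, by (2.1) or (N.2). With $L=\lceil n^{\gamma/5}\rceil$ we thus have, for $h\in H_n$,

$$nr(h)\ge cL^5,\qquad\alpha(L)=O(n^{-8}),\qquad L=O(n^{1/25}),\qquad h\ge cn^{-1/3}.\tag{4.1}$$

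Write $\Delta_n(g)=n^{-1}\sum_ig(X_i)-\int gf$, and define

$$Z_n=\int f^2w+2\Delta_n(fw),\qquad T(h)=\frac1N\sum_{l_n<|i-j|\le L}w(X_i)K_h(X_i-X_j).$$

Note that $Z_n$ does not depend on $h$. The following three lemmas hold almost surely, uniformly over $H_n$, under the conditions of Theorem 1 with $\int fw>0$. Only the third uses (N.1).

**LEMMA 1.** $CV(h)+Z_n=\mathrm{ISE}(h)-2T(h)+o(r(h))$.

**LEMMA 2.** $\mathrm{ISE}(h)\ge c\,r(h)$ *for all large $n$.*

**LEMMA 3.** $T(h)=o(r(h))$.

Together they give $|CV(h)+Z_n-\mathrm{ISE}(h)|\le\varepsilon_n\mathrm{ISE}(h)$ on $H_n$, where $\varepsilon_n\to0$ almost surely. For every $h\in H_n$, therefore,

$$(1-\varepsilon_n)\mathrm{ISE}(\hat h)\le CV(\hat h)+Z_n\le CV(h)+Z_n\le(1+\varepsilon_n)\mathrm{ISE}(h),$$

which proves the theorem. □

It suffices to prove Lemmas 1 and 2 on a grid $H_n'\subset H_n$ of mesh $n^{-2}$ with $O(n^2)$ points. Indeed, $|K_h|\le C/h$ and $|\partial K_h/\partial h|\le C/h^2$, so by (4.1) the functions $CV$, $\mathrm{ISE}$, $T$ and $r$ have Lipschitz constants $O(n)$ on $H_n$. Moving to the nearest grid point changes each of them by $O(1/n)=o(r(h))$.

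### 4.2. The main tool

We begin with two elementary facts. First, if $0\le\xi\le M$ and $\xi$ is a function of $(X_i)_{i\ge j+k}$, then

$$E\,|E(\xi\mid\mathcal F_j)-E\xi|\le2M\alpha(k).\tag{4.2}$$

For an indicator $\xi$, apply the definition of $\alpha$ to the event on which the difference is positive. The general case follows from $\xi=\int_0^M1\{\xi>t\}\,dt$.

Second, let $\xi_j$ be $\mathcal F_j$-measurable with $|\xi_j|\le M$, let $q\ge1$ be an integer, and write $E_j=E(\cdot\mid\mathcal F_{j-q})$. Then, with probability at least $1-2qe^{-L}$,

$$\Big|\sum_{j=1}^n(\xi_j-E_j\xi_j)\Big|\le\frac1M\sum_{j=1}^nE_j\xi_j^2+qLM.\tag{4.3}$$

To see this, use $e^u\le1+u+u^2$ for $|u|\le1$. It shows that, for either sign,

$$\exp\{\pm(\xi_j-E_j\xi_j)/M-E_j\xi_j^2/M^2\}$$

has $E_j$-expectation at most 1. The product of these variables over a residue class of $j$ modulo $q$ therefore has mean at most 1, and exceeds $e^L$ with probability at most $e^{-L}$. Taking logarithms and summing over the classes gives (4.3).

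Now fix a compact interval $S_1$ containing all points within distance 1 of $S$. Partition $S_1$ into $O(n^4)$ measurable *cells*, on each of which both $x$ and $w(x)$ vary by at most $n^{-2}$. Count the complement of $S_1$ as one more cell. Let $\operatorname{osc}\varphi$ denote the largest oscillation of a function $\varphi$ on a cell.

Let $\Omega_n$ be the event that

$$\sum_{\text{cells }Q}|P(X_j\in Q\mid\mathcal F_{j-L})-P(X_j\in Q)|\le1/n\quad\text{for all }j\le n.$$

By (4.2) and Markov's inequality, $P(\Omega_n^c)=O(n^6\alpha(L))=O(n^{-2})$. Thus, almost surely, $\Omega_n$ occurs for all large $n$.

**PROPOSITION 1.** *Let $\sigma>0$ be nonrandom. For $j\le n$, let $\varphi_j$ be a function on the line, which may depend measurably on $X_1,\dots,X_{j-L}$, such that*

$$\int\varphi_jf=0,\qquad\int\varphi_j^2f\le\sigma^2,\qquad|\varphi_j|\le\sigma\sqrt n/L,\qquad\operatorname{osc}\varphi_j\le\sigma/\sqrt n.$$

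*Then $|\sum_j\varphi_j(X_j)|\le5L\sigma\sqrt n$ on $\Omega_n$, outside an event of probability at most $2Le^{-L}$.*

PROOF. By scaling, take $\sigma=1$. Replace $\varphi_j$ on each cell of positive probability by its average with respect to $f$. This preserves the first three conditions and changes the sum by at most $\sqrt n$.

Put $\xi_j=\varphi_j(X_j)$ and $q=L$. The values of $\varphi_j$ on the cells are $\mathcal F_{j-L}$-measurable and at most $\sqrt n$ in absolute value. On $\Omega_n$ it follows that $|E_j\xi_j|\le n^{-1/2}$ and $E_j\xi_j^2\le2$. Inequality (4.3) with $M=\sqrt n/L$ now gives $|\sum_j\xi_j|\le\sqrt n+3L\sqrt n$. □

**PROPOSITION 2.** *For each $n$ and $h\in H_n'$, let the following nonrandom objects be given:*

(i) *a function $g$ with $|g|\le C$, $\int g^2f\le Cr(h)$ and $\operatorname{osc}g\le1/n$;*

(ii) *a function $\psi$ of two variables such that each section $\varphi=\psi(x,\cdot)$ or $\varphi=\psi(\cdot,y)$ satisfies*
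$$\int\varphi f=0,\qquad\int|\varphi|f\le C,\qquad|\varphi|\le C/h,\qquad\operatorname{osc}\varphi\le1/n;$$

(iii) *a set $D\subset\{1,\dots,n\}^2$ of pairs $(i,j)$ with $|i-j|>L$.*

*Then almost surely, uniformly over $H_n'$,*

$$\Delta_n(g)=o(r(h))\qquad\text{and}\qquad n^{-2}\sum_{(i,j)\in D}\psi(X_i,X_j)=o(r(h)).$$

PROOF. For each $n$, Proposition 1 will be applied $O(n^7)$ times in all. Since $\sum_nn^7Le^{-L}<\infty$, almost surely all its conclusions hold for large $n$.

Taking $\varphi_j=g-\int gf$ and $\sigma=C\sqrt{r(h)}$, as (4.1) permits, gives $|\Delta_n(g)|\le CL\sqrt{r(h)/n}$.

The conditions on $\psi$ are symmetric in its arguments, so we may assume that $i<j-L$ throughout $D$. The double sum then equals $\sum_jG_j(X_j)$, where

$$G_j(y)=\sum_{i:(i,j)\in D}\psi(X_i,y).$$

The function $G_j$ is determined by $X_1,\dots,X_{j-L}$, and satisfies $\int G_jf=0$ and $\operatorname{osc}G_j\le1$.

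Choose one point in each cell. For each $j$ and each chosen point $y$, apply Proposition 1 to the sum defining $G_j(y)$, with $\sigma=C/\sqrt h$. This is allowed because $nh\ge L^2$, and it gives

$$|G_j(y)|\le s:=CL\sqrt{n/h}\quad\text{at every chosen point }y.\tag{4.4}$$

Let $\varphi_j=G_j$ if (4.4) holds for this $j$, and $\varphi_j=0$ otherwise. Then $|\varphi_j|\le s+1$ everywhere, so Proposition 1 applies again, with $\sigma=s+1$. Hence

$$n^{-2}\Big|\sum_jG_j(X_j)\Big|\le\frac{CL^2}{n\sqrt h}\le CL^2\sqrt{r(h)/n}.$$

Finally, $L^2\sqrt{r(h)/n}\le CL^{-1/2}r(h)$ by (4.1). □

### 4.3. Proof of Lemma 1

Put $\kappa(x,y)=K_h(x-y)-f_h(x)$. Then $\int\kappa(x,y)f(y)\,dy=0$, and

$$|\kappa|\le C/h,\qquad\int|\kappa(x,y)|\,dx\le C,\qquad\int|\kappa(x,y)|f(y)\,dy\le C.\tag{4.5}$$

Moreover, $\kappa$ has Lipschitz constant $C/h^2$ in each variable, and for $x\in S$ it is constant in $y$ outside $S_1$. Define

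$$g=\beta_hw,\qquad v(y)=\int\kappa(x,y)w(x)f(x)\,dx,\qquad\psi(x,y)=w(x)\kappa(x,y)-v(y).$$

The functions $g$ and $\psi$ satisfy the conditions of Proposition 2. Indeed, $\psi$ is centered in each variable by construction, and the size bounds follow from (4.5) and the boundedness of $f$. The oscillations are $O(n^{-2}h^{-2})=o(1/n)$, by the choice of the cells and because $f$ is Lipschitz on $S_1$.

Now average the identity

$$w(X_i)K_h(X_i-X_j)=\psi(X_i,X_j)+(f_hw)(X_i)+v(X_j)$$

over the $N\sim n^2$ pairs with $|i-j|>l_n$. Every index has $n-2l_n-1$ partners, except for $2l_n$ indices that have at most $l_n$ more. Since $f_hw$ and $v$ are bounded, their averages over pairs differ from their sample means by $O(l_n^2/n^2)=O(1/n)$. The sample mean of $v$ is $\int(\hat f-f_h)fw$, so the two sample means add up to $\Delta_n(f_hw)+\int\hat ffw$. Substituting in the definition of $CV$ gives

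$$CV(h)+Z_n=\mathrm{ISE}(h)-2\Delta_n(g)-\frac2N\sum_{|i-j|>l_n}\psi(X_i,X_j)+O(1/n).\tag{4.6}$$

By Proposition 2, both $\Delta_n(g)$ and the contribution of the pairs with $|i-j|>L$ are $o(r(h))$. At most $2nL$ pairs remain, and $\psi(x,y)=w(x)K_h(x-y)+O(1)$. They therefore contribute $-2T(h)+O(L/n)$, and $L/n=o(r(h))$. □

### 4.4. Proof of Lemma 2

Expanding the square in $\hat f-f=\beta_h+n^{-1}\sum_i\kappa(\cdot,X_i)$ gives

$$\mathrm{ISE}(h)=\int\beta_h^2w+2\Delta_n(g_1)+n^{-2}\sum_{i,j}\psi_1(X_i,X_j),\tag{4.7}$$

where

$$g_1=K_h*(\beta_hw),\qquad\psi_1(y,z)=\int\kappa(x,y)\kappa(x,z)w(x)\,dx.$$

Young's inequality gives $|g_1|\le C$ and $\int g_1^2f\le C\int\beta_h^2w$. The function $\psi_1$ is centered in each variable, and its size bounds follow from (4.5). The oscillations are again $O(n^{-2}h^{-2})$. So Proposition 2 applies, and in particular $\Delta_n(g_1)=o(r(h))$.

Fix a small $\varepsilon>0$. Cut $\{1,\dots,n\}$ into consecutive blocks of $m=\lfloor\varepsilon/h\rfloor$ indices, the last possibly shorter. The pairs in the double sum are of three kinds.

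*Pairs within a block.* A block $I$ contributes

$$\int\Big(\sum_{i\in I}K_h(x-X_i)-|I|\,f_h(x)\Big)^2w(x)\,dx\ \ge0.$$

Whatever the data are, the sum of kernels vanishes outside a set of measure at most $2Rhm\le2R\varepsilon$. A full block therefore contributes at least $m^2(\int f_h^2w-C\varepsilon)$. Since $\int f_h^2w\to\int f^2w>0$, this is at least $cm^2$ if $\varepsilon$ is small enough. All the blocks together contribute at least $cnm\ge c'n/h$.

*Pairs in different blocks with $|i-j|\le L$.* There are at most $2L^2n/m$ of these, and each term is $O(1/h)$. Their total is $O(nL^2)=o(n^2r(h))$.

*Pairs in different blocks with $|i-j|>L$.* Their total is $o(n^2r(h))$ by Proposition 2.

Thus (4.7) gives $\mathrm{ISE}(h)\ge\int\beta_h^2w+c'/(nh)-o(r(h))$. □

### 4.5. Proof of Lemma 3

If $Rh>L^{-2}$, counting terms gives $|T(h)|\le CL/(nh)\le CL^3/n=o(r(h))$. If $Rh\le L^{-2}$, then $|T(h)|\le CW_n/(nh)\le CW_nr(h)$, where

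$$W_n=\frac1n\sum_{j=1}^n\xi_j,\qquad\xi_j=\sum_{l_n<k\le L,\ k<j}1\{X_j\in S_1,\ |X_j-X_{j-k}|\le L^{-2}\}.$$

It remains to show that $W_n$, which does not involve $h$, tends to 0 almost surely.

Consider the contribution of a fixed lag $k$ to $EW_n$. It is eventually zero if $k\le\liminf l_n$, and otherwise it tends to 0 by (N.1). To dominate it, cover $S_1$ by $O(k^2)$ intervals of length $k^{-2}$. If $X_j$ lies in one of them and $|X_j-X_{j-k}|\le L^{-2}\le k^{-2}$, then $X_{j-k}$ lies in the concentric interval three times as long. The contribution is therefore at most

$$Ck^2\big(k^{-4}+\alpha(k)\big)=O(k^{-2}),$$

uniformly in $n$. By dominated convergence, $EW_n\to0$.

Next, $0\le\xi_j\le L$, and $\xi_j$ depends only on the $X_i$ with $j-L\le i\le j$. Apply (4.3) with $q=2L$ and $M=\sqrt n$. By the Borel–Cantelli lemma, almost surely for large $n$,

$$\Big|\sum_j(\xi_j-E_j\xi_j)\Big|\le3L^2\sqrt n=o(n).$$

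By (4.2), $\sum_j|E_j\xi_j-E\xi_j|$ has mean at most $2nL\alpha(L)$. This is summable in $n$, so the sum tends to 0 almost surely. Hence $W_n-EW_n\to0$ almost surely. □

This completes the proof of Theorem 1.

### 4.6. Verification of the counterexamples

**Example 1.** Here $r(h)=O(1/(nh))$ on $H_n$. The lags up to $d$ contribute $O(1/(nh))$ to $T(h)$. The larger lags contribute $o(r(h))$, by Lemma 3 with $d$ in place of $l_n$. So Lemma 1 gives, almost surely for large $n$,

$$CV(h)+Z_n\ge-C/(nh),\qquad h\in H_n.\tag{4.8}$$

Put $\omega=\int fw$ and $h_0=n^{-0.21}$. Keeping only the tied pairs in $T(h_0)$ and using the law of large numbers, we get

$$2nh_0T(h_0)\ge K(0)\omega+o(1)=1.5\,\omega+o(1).$$

The ties multiply the variance of $\hat f$ by $3/2+o(1)$, so

$$E\,\mathrm{ISE}(h)=O(h^4)+(1.35\,\omega+o(1))/(nh).$$

By Markov's inequality, $nh_0\mathrm{ISE}(h_0)\le1.4\,\omega$ with probability at least $1/28-o(1)$. With at least this limiting probability, Lemma 1 gives $CV(h_0)+Z_n\le-c/(nh_0)$. Then (4.8) forces $\hat h\le Ch_0$, and Lemma 2 gives $\mathrm{ISE}(\hat h)\ge cn^{-0.79}$. Since $\mathrm{ISE}(n^{-0.2})=O_P(n^{-0.8})$, the ratio is not bounded in probability.

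**Example 2.** Take $n=n_k$ and write $\eta=h_k$, $p=p_k$ and $I^*=\bigcup_{j\ge k}I_j$. Thus $1/n=p\eta^9$, and $I^*$ has measure $p+O(p^2)$. The probability that the sample meets $I^*$ is at most

$$(n\eta^{10}+1)p+\sqrt n\,p+O(np^2)\to0.$$

The three terms account for a marked block in $(n_{k-1},n_k]$, for the first $n_{k-1}$ observations, and for the intervals $I_j$ with $j>k$.

For $h\le\eta$, the form of $f$ shows that $\beta_hw$ vanishes outside $I^*$ and that $-C\eta^3\le\beta_h\le0$ on $I^*$. On $I_k$ we have $\beta_\eta\le-c\eta^3$ and $\beta_{\eta/2}=0$.

With $e_t(x)=e^{itx}$ and $\psi$ as in Section 4.3, Fourier inversion gives

$$\int(\hat f-f_h)^2=\frac1{2\pi}\int|\hat K(ht)\Delta_n(e_t)|^2dt,$$

$$n^{-2}\sum_{i,j}\psi(X_i,X_j)=\frac1{2\pi}\int\hat K(ht)\Delta_n(we_t)\Delta_n(e_{-t})\,dt.$$

The mixing coefficients are summable, so (4.2) gives $E|\Delta_n(u)|^2\le C/n$ whenever $|u|\le1$. Together with the bound on $\hat K$, this shows that both expressions are $O_P(1/(nh_0))$ uniformly in $h\ge h_0$, for any nonrandom $h_0=h_0(n)$. In particular,

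$$\mathrm{ISE}(\eta)=O_P(p\eta^6),\qquad\mathrm{ISE}(\eta/2)=O_P(p\eta^8).$$

Identity (4.6) does not depend on (N.2), and the pairs with $|i-j|\le1$ omitted from it amount to $O(1/(nh))$. When the sample misses $I^*$, it therefore gives

$$CV(h)+Z_n=\mathrm{ISE}(h)-\tfrac15\int|\beta_h|w+O_P(p\eta^7),$$

uniformly on $[\eta^2,\eta]$. The following statements hold with probability tending to 1.

At $h=\eta$ the right side is at most $-cp\eta^3$. If $\hat h\ge\eta^2$, it follows that $\int|\beta_{\hat h}|w\ge cp\eta^3$. The Cauchy–Schwarz inequality on $I^*$ then gives $\int\beta_{\hat h}^2w\ge cp\eta^6$, whence $\mathrm{ISE}(\hat h)\ge cp\eta^6$.

If $\hat h<\eta^2$, note that on $[1,2]$ the estimate $\hat f$ coincides with the one built from the independent $Y_i$. Lemma 2, applied to the $Y_i$ with weight $1_{[1,2]}$, gives $\mathrm{ISE}(\hat h)\ge c/(n\eta^2)=cp\eta^7$.

Combining the two cases, $\mathrm{ISE}(\hat h)/\mathrm{ISE}(\eta/2)\to\infty$ in probability along $n=n_k$.

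## References

BEYGELZIMER, A., LANGFORD, J., LI, L., REYZIN, L. and SCHAPIRE, R. E. (2011). Contextual bandit algorithms with supervised learning guarantees. *Proc. Mach. Learn. Res.* **15** 19–26.

BOWMAN, A. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71** 353–360.

BRADLEY, R. C. (1983). Approximation theorems for strongly mixing random variables. *Michigan Math. J.* **30** 69–81.

DUCHEMIN, Q., DE CASTRO, Y. and LACOUR, C. (2020). Concentration inequality for U-statistics of order two for uniformly ergodic Markov chains. arXiv:2011.11435.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

HALL, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11** 1156–1174.

HALL, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

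HALL, P., LAHIRI, S. N. and TRUONG, Y. K. (1995). On bandwidth choice for density estimation with dependent data. *Ann. Statist.* **23** 2241–2263.

HART, J. D. and VIEU, P. (1990). Data-driven bandwidth choice for density estimation based on dependent data. *Ann. Statist.* **18** 873–890.

HOUDRÉ, C. and REYNAUD-BOURET, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications* 55–69. Birkhäuser, Basel.

KIM, T. Y. (1997). Asymptotically optimal bandwidth selection rules for the kernel density estimator with dependent observations. *J. Statist. Plann. Inference* **59** 321–336.

KIM, T. Y. and COX, D. D. (1997). A study on bandwidth selection in density estimation under dependence. *J. Multivariate Anal.* **62** 190–203.

LERASLE, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* **39** 1852–1877.

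MARRON, J. S. (1987). A comparison of cross-validation techniques in density estimation. *Ann. Statist.* **15** 152–162.

ROUSSAS, G. (1988). Nonparametric regression estimation under mixing conditions. Preprint, as cited by Hart and Vieu (1990).

RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

SHEN, Y., HAN, F. and WITTEN, D. (2020). Exponential inequalities for dependent V-statistics via random Fourier features. arXiv:2001.01297.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

VIEU, P. (1991). Quadratic errors for nonparametric estimates under dependence. *J. Multivariate Anal.* **39** 324–347.

ŻYCHALUK, K. and PATIL, P. N. (2008). A cross-validation method for data with ties in kernel density estimation. *Ann. Inst. Statist. Math.* **60** 21–44.
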